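# A SHORT GEOMETRIC PROOF OF IDENTIFIABILITY FOR BOUNDED COMPONENT ANALYSIS WITH SUFFICIENTLY SCATTERED SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a short proof of the identifiability theorem of Hu and Huang for bounded component analysis (BCA). The theorem concerns noiseless mixtures of sources with unknown and possibly asymmetric bounds. If the mixing matrix has full column rank and the normalized sources are "sufficiently scattered" in the standard box, then every minimum volume enclosing parallelotope (MVEP) of the data recovers the sources up to permutation, scaling, and shift. The proof slices a parallelotope parallel to a facet and multiplies base by height. It uses no polar sets, quotes no determinant inequality, and never estimates the shift. The same argument works under a weaker condition that involves only the widths of the normalized sources.

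## 1. INTRODUCTION

Bounded component analysis (BCA) separates linear mixtures by exploiting the bounded ranges of the sources, which may be statistically dependent [1, 2]. Hu and Huang [3] cast it as the search for the smallest parallelotope around the data, and stated that this criterion is exact for full-rank mixtures of finitely many, sufficiently scattered samples. We prove their theorem at full strength, using only linear algebra and elementary properties of volume.

### 1.1. The BCA model

We observe $n$ points

$$x_i=A^\natural s_i^\natural,\qquad l\le s_i^\natural\le u,\qquad i=1,\dots,n. \tag{1}$$

The mixing matrix $A^\natural\in\mathbb R^{d\times k}$, the sources $s_i^\natural\in\mathbb R^k$, and the bounds $l<u$ are all unknown. Inequalities between vectors are element-wise, $s(c)$ is the $c$th entry of $s$, and $e_1,\dots,e_k$ are the coordinate vectors. The matrix with columns $s_i$ is written $S$, and likewise for other letters.

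### 1.2. Identifiability of BCA

Let $\Delta=\operatorname{diag}((u-l)/2)$ and $m=\Delta^{-1}(u+l)/2$. The *normalized sources* $h_i=\Delta^{-1}s_i^\natural-m$ lie in the standard box $[-1,1]^k$. With $G=A^\natural\Delta$, the model reads

$$x_i=G(h_i+m). \tag{2}$$

Neither the order of the sources nor their normalization is known, so recovery is understood as follows.

**Definition 1** ([3]). A triple $(\hat A,\hat S,\hat b)$ *recovers* the model (1) if there are a permutation matrix $\Pi$ and an invertible diagonal matrix $D$ with

$$A^\natural=\hat AD\Pi,\qquad s_i^\natural=\Pi^\top D^{-1}(\hat s_i+\hat b),\quad i=1,\dots,n.$$

An early finite-sample guarantee, due to Erdogan [2], requires every vertex of the box to be a sample. Tatli and Erdogan [4] replaced this by a sufficiently scattered condition, treating in particular the boxes $[-1,1]^k$ and $[0,1]^k$. Hu and Huang [3] allowed an unknown shift, and deferred their proof to a journal version that we have not seen. The closest proof known to us is that of [4, Theorem 2], and we compare our argument with that approach in Section 2.2.

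## 2. MINIMUM VOLUME ENCLOSING PARALLELOTOPE

In this section, we establish one fact about volume and deduce identifiability from it. A $k$-dimensional parallelotope in $\mathbb R^k$ is a set

$$P=\{Ms+t \mid \|s\|_\infty\le1\},\qquad M\text{ invertible},$$

and its volume is $2^k|\det M|$. Its $c$th pair of opposite facets is given by $s(c)=\pm1$. Since $s=M^{-1}(y-t)$ at the point $y$, these facets are normal to the $c$th row of $M^{-1}$. We call the distance between their hyperplanes a *height* of $P$. Fixing $s(c)$ at any value in $[-1,1]$ gives a translate of either facet, so $\operatorname{vol}P$ is the facet's $(k-1)$-dimensional volume times that height.

**Lemma 1.** *If a $k$-dimensional parallelotope $P$ contains a $k$-dimensional Euclidean ball of radius $1$, then each height $w$ of $P$ satisfies*

$$\operatorname{vol}P\ \ge\ 2^{k-1}w\ \ge\ 2^k.$$

*Proof.* The ball fits between the two facet hyperplanes, so $w\ge2$. If $k=1$, then $\operatorname{vol}P=w$. If $k>1$, slice $P$ through the center of the ball, parallel to those facets. The slice is a translate of a facet and contains a $(k-1)$-dimensional ball of radius $1$. By induction, its volume is at least $2^{k-1}$. Multiply by $w$. ∎

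We claim no novelty for this lemma. It is a geometric form of Hadamard's inequality [5], and base times height is the classical idea behind that inequality.

### 2.1. BCA via MVEP

The identification criterion of [3] is

$$\begin{aligned}\underset{A,\,S,\,b}{\text{minimize}}\quad&\det A^\top A\\ \text{subject to}\quad&x_i=A(s_i+b),\quad\|s_i\|_\infty\le1,\quad i=1,\dots,n,\end{aligned} \tag{3}$$

where $A\in\mathbb R^{d\times k}$ and $b\in\mathbb R^k$. The constraints place the data in an affine image of the box, whose $k$-dimensional volume is $2^k\sqrt{\det A^\top A}$. By (2), the triple $(G,H,m)$ is feasible.

### 2.2. Identifiability

Let $K$ be the convex hull of $h_1,\dots,h_n$, let $C$ be the closed Euclidean unit ball centered at the origin, and let $\partial$ denote the boundary.

**Assumption 1** (Sufficiently scattered [3]).

1. $C\subseteq K$;
2. $\partial C\cap\partial K=\{\pm e_1,\dots,\pm e_k\}$.

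Conditions of this kind originate in nonnegative matrix factorization [6]. They were later used for enclosing simplices [7, 8], and for boxes and other polytopes [4].

**Theorem 1** ([3, Theorem 1]). *In the model (1), suppose that $\operatorname{rank}A^\natural=k$ and that Assumption 1 holds. Then every solution $(\hat A,\hat S,\hat b)$ of (3) recovers the model.*

*Proof.* We first move the solution to source coordinates. The convex hull of the $h_i+m$ contains a ball, so the $x_i$ span the $k$-dimensional range of $G$. They also lie in the range of $\hat A$, which has $k$ columns. Hence $\hat A=GM$ with $M$ invertible. Cancelling $G$ gives

$$h_i+m=M(\hat s_i+\hat b), \tag{4}$$

so the parallelotope $P=\{M(s+\hat b)-m\mid\|s\|_\infty\le1\}$ contains $K$. By optimality, $(\det M)^2\det G^\top G\le\det G^\top G$, so $\operatorname{vol}P\le2^k$.

Since $C\subseteq K\subseteq P$, Lemma 1 shows that every height of $P$ equals $2$. The ball $C$ therefore touches both hyperplanes of each pair of opposite facets, and it does so at their unit normals $\pm v$. These points belong to $K$ and are not interior to $P$, so they lie in $\partial C\cap\partial K$. By Assumption 1, every facet normal of $P$ is along a coordinate axis.

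Thus each row of the invertible matrix $M^{-1}$ has exactly one nonzero entry, and we can write $M^{-1}\Delta^{-1}=D\Pi$. Then $A^\natural=G\Delta^{-1}=\hat AD\Pi$, and multiplying (4) by $\Delta$ gives $s_i^\natural=\Pi^\top D^{-1}(\hat s_i+\hat b)$. ∎

The first and last paragraphs of the proof are the usual changes of coordinates. The simplification lies between them. The standard approach works with polar sets, in terms of which the tangency condition of [4] is stated. Adapted to (3), it writes $\hat s_i=Qh_i+r$, where $Q$ has rows $q_c^\top$, and takes four steps:

1. Dualize the inclusion $C\subseteq K$ to obtain $\|q_c\|+|r(c)|\le1$.
2. Invoke Hadamard's inequality $|\det Q|\le\prod_c\|q_c\|$, which needs its own proof.
3. Use optimality to force $\|q_c\|=1$ and $r=0$, so that each $q_c$ is a unit vector in the polar of $K$.
4. Convert Assumption 1 to its polar form in order to identify these vectors.

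Here one induction and one observation about tangency replace all four steps, including the proof of the inequality. Assumption 1 is used exactly as stated. The shift needs no treatment, because Lemma 1 allows the ball to sit anywhere in $P$: all slices parallel to a facet are congruent.

## 3. CONSEQUENCES

In this section, we record two complements. Neither is needed for Theorem 1.

### 3.1. Identifiability from widths

For a unit vector $v$, let $\rho(v)=\max_{i,j}v^\top(h_i-h_j)$ be the width of $K$ in the direction $v$.

**Theorem 2.** *In the model (1), suppose that $\operatorname{rank}A^\natural=k$. Suppose also that $\rho(v)\ge2$ for every unit vector $v$, with equality only if $v\in\{\pm e_1,\dots,\pm e_k\}$. Then every solution of (3) recovers the model.*

*Proof.* All widths are positive, so $K$ has nonempty interior. The first paragraph of the previous proof therefore gives $P\supseteq K$ with $\operatorname{vol}P\le2^k$. The height of $P$ along a unit facet normal $v$ is at least $\rho(v)\ge2$. Hence $P$ contains the unit ball around its own center, and Lemma 1 shows that every height equals $2$. Thus $\rho(v)=2$, and $v$ is along a coordinate axis. Conclude as before. ∎

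Assumption 1 implies the width condition, because $\pm v$ lie in $K$ and are interior points unless $v$ is along an axis.

The converse fails already for $k=2$. Take the normalized sources

$$(1,0),\quad(0,1),\quad(-1,1),\quad(-1,-1),\quad(1,-1).$$

Their hull lies in the half-plane $y(1)+y(2)\le1$, so it does not contain $C$. Now let $v=(\alpha,\beta)$ be a unit vector.

- If $\alpha\beta=0$, then $\rho(v)=2$.
- If $\alpha\beta<0$, then $\rho(v)\ge2(|\alpha|+|\beta|)>2$.
- If $\alpha\beta>0$, symmetry lets us assume $\alpha\ge\beta>0$. Then $\rho(v)^2\ge(2\alpha+\beta)^2\ge4\alpha^2+5\beta^2>4$.

Separating sources through their ranges is an established idea [9, 2]. Moreover, the width condition is exactly the condition of [4] imposed on the half-differences $(h_i-h_j)/2$, so Theorem 2 can be viewed as a translation-invariant version of [4, Theorem 2].

### 3.2. The role of Lemma 1

Theorem 1 itself implies Hadamard's inequality in a few lines, so Lemma 1 is not a stronger tool than the problem calls for.

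Let $Q$ be an invertible $k\times k$ matrix whose rows have norm less than $1$. Take $A^\natural=I$, take the bounds to be $\pm1$, and let the sources be the vertices of

$$K=\{y\in[-1,1]^k\mid\|Qy\|_\infty\le1\}.$$

On $C$, the constraints involving $Q$ hold strictly, and the box constraints are tight only at the points $\pm e_c$. Hence Assumption 1 holds.

Problem (3) has a solution here. Indeed, with $R=A^{-1}$ it maximizes $|\det R|$ over the pairs $(R,b)$ satisfying $\|Ry-b\|_\infty\le1$ on $K$, and these form a compact set containing $(I,0)$. By Theorem 1, the optimal parallelotope is an axis-parallel box. It contains $C$, so $|\det\hat A|\ge1$.

Since $(Q^{-1},QH,0)$ is feasible, it follows that $|\det Q|\le1$. Rescaling the rows and passing to the limit gives $|\det Q|\le\prod_c\|q_c\|$ for every invertible $Q$. The singular case is trivial.

## 4. REFERENCES

[1] S. Cruces, "Bounded component analysis of linear mixtures: A criterion of minimum convex perimeter," *IEEE Transactions on Signal Processing*, vol. 58, no. 4, pp. 2141–2154, 2010.

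[2] A. T. Erdogan, "A class of bounded component analysis algorithms for the separation of both independent and dependent sources," *IEEE Transactions on Signal Processing*, vol. 61, no. 22, pp. 5730–5743, 2013.

[3] J. Hu and K. Huang, "Identifiable bounded component analysis via minimum volume enclosing parallelotope," in *IEEE International Conference on Acoustics, Speech and Signal Processing (ICASSP)*, 2023, doi:10.1109/ICASSP49357.2023.10095905.

[4] G. Tatli and A. T. Erdogan, "Polytopic matrix factorization: Determinant maximization based criterion and identifiability," *IEEE Transactions on Signal Processing*, vol. 69, pp. 5431–5447, 2021. Theorem numbers follow arXiv:2202.09638.

[5] J. Hadamard, "Résolution d'une question relative aux déterminants," *Bulletin des Sciences Mathématiques*, vol. 17, pp. 240–246, 1893.

[6] K. Huang, N. D. Sidiropoulos, and A. Swami, "Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition," *IEEE Transactions on Signal Processing*, vol. 62, no. 1, pp. 211–224, 2014.

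[7] X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos, "Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain," *IEEE Transactions on Signal Processing*, vol. 63, no. 9, pp. 2306–2320, 2015.

[8] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case," *IEEE Transactions on Geoscience and Remote Sensing*, vol. 53, no. 10, pp. 5530–5546, 2015.

[9] D.-T. Pham, "Blind separation of instantaneous mixture of sources based on order statistics," *IEEE Transactions on Signal Processing*, vol. 48, no. 2, pp. 363–375, 2000.
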